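# Greedy Kernel Segmentation Estimates a Drifting Mean at a Faster Rate Than Exact Segmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy kernel change-point algorithm `gkCPD` was designed as a fast substitute for exact least squares segmentation. We show that it can be the better estimator. Suppose that the mean of a signal with $T$ samples has bounded variation and a non-zero derivative on a set of positive measure, and that the noise is independent and non-degenerate, with bounded moments of some order $p>4$. With the best number of iterations, the mean squared error of `gkCPD` has exact order $T^{-2/3}(\ln T)^{1/3}$ in probability. Removing its normalization gives $T^{-2/3}$. The error of exact segmentation is at least of order $T^{-2/3}(\ln T)^{2/3}$ for every number of change-points, and is larger by a power of $T$ under polynomial noise tails. Both greedy rates are minimax over the corresponding total variation balls. For bounded or Gaussian noise, they are attained by applying a large enough constant penalty along the greedy path, although exact minimization of the same penalized criterion is inconsistent.**

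***Index Terms*—Change-point detection, greedy algorithms, kernel methods, minimax estimation, total variation.**

## I. Introduction

Recorded signals are seldom exactly stationary between two changes. Sensors drift, and transitions between regimes take time. Segmentation then serves to summarize the signal, and a segmentation is good if its segment means are close to the true time-varying mean.

Kernel segmentation minimizes a least squares criterion in a Hilbert space. The minimum can be computed by dynamic programming [2], [3]. Truong, Oudre and Vayatis [1] introduced a cheaper greedy method, `gkCPD`, as a compromise between speed and accuracy. On their gait recordings, however, it scored better than dynamic programming, which they related to the data departing from the piecewise constant model. This raises a question: *can the greedy method be provably more accurate than the optimum that it approximates?* For the quadratic error, we prove that any fixed amount of drift makes it so on long signals.

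### A. Problem Formulation

Observations $x_1,\dots,x_T$, with $T\ge2$, are sent by a feature map $\Phi$ to a separable real Hilbert space $\mathcal H$. We write
$$y_t=\Phi(x_t)=u_t+\varepsilon_t, \tag{1}$$
where $u$ is deterministic and $\varepsilon$ is centered. The norm of $\mathcal H^T$ is given by $\|g\|^2=\sum_t\|g_t\|^2$.

A set $\mathcal T\subset\{1,\dots,T-1\}$ cuts $(0,T]$ into segments $(a,b]$. The orthogonal projection $P_{\mathcal T}$ replaces a signal by its mean on each segment. The criterion and the estimation error are
$$V(\mathcal T):=\|y-P_{\mathcal T}y\|^2,\qquad \operatorname{Err}(\mathcal T):=\frac1T\|P_{\mathcal T}y-u\|^2. \tag{2}$$
This error is the one used in [3]. It is the average squared maximum mean discrepancy between the law of $x_t$ and the empirical law of its segment.

*Exact segmentation* with $k$ change-points returns a minimizer $\mathcal T^{\rm opt}_k$ of $V$ among sets of size $k$.

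### B. Related Work

For exact kernel segmentation, Arlot, Celisse and Harchaoui [3] prove an oracle inequality, and Garreau and Arlot [4] prove consistent localization. For a bounded kernel and a mean of bounded variation, the oracle inequality gives the rate $(\ln T/T)^{2/3}$. Boysen et al. [5] obtain this rate for scalar sub-Gaussian data, and attribute the logarithm to their use of almost sure bounds. In Gaussian model selection, Birgé and Massart [6] show that large model collections require logarithmic penalties.

For scalar signals of bounded variation, the minimax rate is $T^{-2/3}$ [7]. It is attained by total variation denoising [8], also known as the taut string [9]. A weighted vector version of this convex method appears in [10].

The algorithm `gkCPD` is an orthogonal matching pursuit over step functions. The theorem of [1] concerns piecewise constant means and stops at the true number of changes. For general dictionaries, Siegel and Xu [11] give sharp approximation rates, and statistical bounds are proved in [12], [13]. Those statistical bounds charge a logarithmic factor per iteration, which cannot yield better than $(\ln T/T)^{2/3}$ here. In linear regression, the statistical cost of exhaustive search has been studied by simulation [14]. We know of no earlier separation of rates in favor of greedy segmentation.

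### C. Contributions

Our main tool is a deterministic error bound for the greedy fit, valid in any Hilbert space (Theorem 1). It gives minimax rates under a moment condition that allows dependent noise (Theorem 2). We then find the order of the greedy error for each drifting signal and show that exact segmentation cannot match it (Theorem 3 and Table I). Finally, we give an adaptive choice of the number of iterations (Theorem 4). All proofs are in the appendices.

**TABLE I.** Order of $\operatorname{Err}$ in probability, with the best number of change-points, under Assumptions 1–3.

| Method | Error |
|---|---|
| Greedy, flat weights | $T^{-2/3}$ |
| `gkCPD` | $T^{-2/3}(\ln T)^{1/3}$ |
| Exact | at least $T^{-2/3}(\ln T)^{2/3}$ |
| Exact, noise with tail index $q>4$ | at least $T^{-(2q-4)/(3q-2)}$ |

## II. The Greedy Path

### A. Weighted Greedy Detection

A *weight* is a concave sequence $W_0,\dots,W_T$ with $W_0=W_T=0$ and $0<W_t\le1$ otherwise. Set
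$$w_t:=\sqrt{W_t},\qquad L:=\sum_{t=1}^{T-1}\frac1{W_t},\qquad S_g(t):=\sum_{s\le t}g_s .$$

Start from $\widehat{\mathcal T}^{(0)}=\emptyset$. After $k$ iterations, the residual and its score are
$$r^{(k)}:=y-P_{\widehat{\mathcal T}^{(k)}}y,\qquad \lambda_k:=\max_{0<t<T}\frac{\|S_{r^{(k)}}(t)\|}{w_t}. \tag{3}$$
If $\lambda_k>0$, the smallest maximizer is added to form $\widehat{\mathcal T}^{(k+1)}$. It is a new point, because $S_{r^{(k)}}$ vanishes on $\widehat{\mathcal T}^{(k)}\cup\{0,T\}$. If $\lambda_k=0$, the path ends.

Two weights are of interest.

- The *standard* weight $W_t=\frac tT(1-\frac tT)$ gives exactly `gkCPD` [1, Eq. (11)]. Here $L=2T\sum_{t<T}1/t\sim2T\ln T$.
- The *flat* weight $W_t=1$, for $0<t<T$, removes the normalization. Here $L=T-1$. For scalar data, this is the Douglas–Peucker method [15], with vertical distances, applied to the cumulative sum.

### B. Stopping Criteria

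We use a threshold rule and a penalized rule:
$$k(\lambda):=\min\{k:\lambda_k\le\lambda\},\qquad \hat k_\beta\in\operatorname*{arg\,min}_k\big[V(\widehat{\mathcal T}^{(k)})+\beta k\big]. \tag{4}$$
The second rule minimizes the criterion [1, Eq. (16)] over the whole path. It differs from [1, Eq. (17)], which stops at the first small decrease of $V$.

### C. Complexity

The kernel trick of [1] applies to any weight. Each iteration costs $\mathcal O(T)$ after an $\mathcal O(T^2)$ initialization. Both rules in (4) can therefore be evaluated in $\mathcal O(T^2)$ operations.

## III. Theoretical Analysis

### A. Technical Assumptions

The constants in the following assumptions do not depend on $T$.

*Assumption 1:* There are $p>4$ and $\sigma>0$ such that, for all $0\le a<b\le T$,
$$\mathbb E\|S_\varepsilon(b)-S_\varepsilon(a)\|^p\le\sigma^p(b-a)^{p/2}.$$

*Assumption 2:* The $\varepsilon_t$ are independent. There are a unit vector $h$ and constants $\nu,\rho>0$ such that $\mathbb P(\langle\varepsilon_t,h\rangle\ge\nu)\ge\rho$ for all $t$.

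*Assumption 3:* We have $u_t=f(t/T)$ for a fixed $f:[0,1]\to\mathcal H$ of bounded variation. For some unit vector $h'$, the derivative of $\langle f,h'\rangle$ is non-zero on a set of positive Lebesgue measure.

*Assumption 4:* Either $\|\varepsilon_t\|\le M$ almost surely for all $t$, or all $\varepsilon_t$ are Gaussian with $\mathbb E\|\varepsilon_t\|^2\le M^2$.

By Burkholder's inequality, Assumption 1 covers independent noise, martingale differences and $m$-dependent noise with bounded $p$-th moments. Assumption 2 holds for every i.i.d. centered noise that is not identically zero. Assumption 3 holds for a step function plus any non-constant $C^1$ trend, however small. Assumption 4 holds for every bounded kernel.

### B. Main Results

The signal is measured by its weighted total variation
$$J(g):=\sum_{t=1}^{T-1}w_t\|g_{t+1}-g_t\|.$$
The noise is measured by its distance to a tube:
$$D_\lambda(e):=\min_{z\in\mathcal C_\lambda}\|e-z\|,\qquad \mathcal C_\lambda:=\{z:\|S_z(t)\|\le\lambda w_t\text{ for }0\le t\le T\}.$$
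Thus $D_\lambda(e)^2$ is the energy of the taut string around the cumulative sum of $e$. The function $D_\lambda$ is convex and 1-Lipschitz, and it is non-increasing in $\lambda$.

**Theorem 1:** For any weight, any $y,u\in\mathcal H^T$ and any $\lambda>0$, with $\varepsilon=y-u$,
$$D_\lambda(\varepsilon)^2\le T\operatorname{Err}(\widehat{\mathcal T}^{(k(\lambda))})\le3\lambda J(u)+5D_{\lambda/8}(\varepsilon)^2. \tag{5}$$
Moreover,
$$k(\lambda)^2\le\frac{16L}{\lambda^2}\big[\lambda J(u)+4D_{\lambda/8}(\varepsilon)^2\big]. \tag{6}$$

The greedy fit consists of plain segment means, yet (5) has the form of a bound for total variation denoising. The reason is that every greedy segment is adjacent to a fitted jump whose size is at least inversely proportional to the segment's length (Lemma 2). Noise whose partial sums stay well inside the tube cannot account for these jumps. This limits the number of short segments, which are the ones that overfit.

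**Theorem 2:** (a) Under Assumption 1, for any weight and any $R>0$, the choice $\lambda=(\sigma^4L/R)^{1/3}$ gives
$$\sup_{J(u)\le R}\mathbb E\operatorname{Err}(\widehat{\mathcal T}^{(k(\lambda))})\le\frac{C_p}T\Big[(\sigma^4R^2L)^{1/3}+\sigma^2\ln T\Big],$$
where $C_p$ depends only on $p$.

(b) Let the weight be standard or flat, and let $\mathcal H=\mathbb R$. Let the noise be i.i.d., with an absolutely continuous density of finite Fisher information $\sigma_0^{-2}$. For fixed $R>0$ and all large $T$, every estimator $\tilde u$ satisfies
$$\sup_{J(u)\le R}\frac1T\mathbb E\|\tilde u-u\|^2\ge\frac cT(\sigma_0^4R^2L)^{1/3},$$
where $c>0$ is a numerical constant.

Part (b) includes Gaussian noise and some bounded noises, such as the density $\cos^2(\pi x/2)$ on $[-1,1]$. Hence the flat algorithm is minimax on ordinary total variation balls. The algorithm `gkCPD` is minimax, logarithm included, on the larger balls in which changes near the two ends are discounted.

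**Theorem 3:** Suppose that Assumptions 1–3 hold.

(a) Let the weight be standard or flat. For every $\alpha\in(0,1)$, there are $c,C>0$ such that, for all large $T$, with probability at least $1-\alpha$,
$$c\,\frac{L^{1/3}}T\le\min_k\operatorname{Err}(\widehat{\mathcal T}^{(k)})\le\operatorname{Err}(\widehat{\mathcal T}^{(k(L^{1/3}))})\le C\,\frac{L^{1/3}}T .$$

(b) There is $c>0$ such that, with probability tending to one,
$$\min_{0\le k<T}\operatorname{Err}(\mathcal T_k^{\rm opt})\ge c\Big(\frac{\ln T}T\Big)^{2/3}.$$

(c) Suppose also that $\mathbb P(\|\varepsilon_t\|\ge x)\ge c_0x^{-q}$ for all $t$ and all $x\ge x_0$, with fixed $c_0,x_0>0$ and $q>4$. Then the bound in (b) improves to $c\,T^{-(2q-4)/(3q-2)}$.

The comparison favors exact segmentation, whose number of change-points is chosen with knowledge of $u$ and $\varepsilon$. The greedy threshold $L^{1/3}$ depends only on $T$. Even so, the ratio of the greedy error to the exact error tends to zero in probability. For bounded kernels, the order in (b) is attained by [3, Theorem 2], so that logarithm belongs to the estimator itself.

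**Theorem 4:** Let the weight be standard or flat, and suppose that Assumptions 2 and 4 hold.

(a) There are $\beta_0$ and $C$, depending only on $M,\nu,\rho$, with the following property. For all $\beta\ge\beta_0$ and $u\in\mathcal H^T$, with probability at least $1-2T^{-2}$,
$$\operatorname{Err}(\widehat{\mathcal T}^{(\hat k_\beta)})\le\frac{C\beta}T\inf_{g\in\mathcal H^T}\Big[\|u-g\|^2+\big(J(g)^2L\big)^{1/3}+\ln T\Big]. \tag{7}$$

(b) Suppose also that Assumption 3 holds, and fix any $\beta>0$. There is $c>0$ such that, with probability tending to one, every minimizer of $V(\mathcal T)+\beta|\mathcal T|$ over all segmentations has $\operatorname{Err}\ge c$.

The same criterion is thus rate-optimal when minimized along the greedy path and inconsistent when minimized exactly.

Inequality (7) also gives adaptation to smoothness. Suppose that $u$ is sampled from a Hölder function of order $s\in(0,1]$. Averaging $u$ over $m$ nearly equal segments gives a signal $g$ with $\|u-g\|^2=\mathcal O(Tm^{-2s})$ and $J(g)=\mathcal O(m^{1-s})$. Optimizing over $m$ bounds the error by $\mathcal O((L/T^3)^{s/(2s+1)})$. For the flat weight, this is the classical rate $T^{-2s/(2s+1)}$.

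## IV. Special Cases

### A. Gaussian Kernel

Let the $x_t$ be independent with laws $(1-\pi(t/T))Q_0+\pi(t/T)Q_1$, where $Q_0\ne Q_1$. Suppose that $\pi:[0,1]\to[1/4,3/4]$ has bounded variation and that $\pi'$ is not almost everywhere zero.

The Gaussian kernel is characteristic, so the mean embeddings $\mu_0,\mu_1$ of $Q_0,Q_1$ differ. This gives Assumption 3. Since $\|\varepsilon_t\|\le2$, Assumptions 1 and 4 hold.

The component $\xi$ of $\varepsilon_t$ along $\mu_1-\mu_0$ has variance at least $v_0:=\frac3{16}\|\mu_1-\mu_0\|^2$. As $\xi$ is centered and $|\xi|\le2$, we get $\mathbb E\xi_+\ge v_0/4$, and so $\mathbb P(\xi\ge v_0/8)\ge v_0/16$. This is Assumption 2. The separation therefore occurs for gradual transitions between any two distinct distributions.

### B. Linear Kernel

Let $y_t=t/T+\varepsilon_t$, with i.i.d. Student noise with six degrees of freedom. Theorem 3 applies with $p=5$ and $q=6$. The algorithm `gCPD` of [1], stopped at $k(L^{1/3})$, has error of order $T^{-2/3}(\ln T)^{1/3}$. Every output of dynamic programming has error at least of order $T^{-1/2}$.

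## V. Discussion

Exact segmentation can place two change-points at once around a short unusual stretch of noise. A drifting mean requires many change-points, and the exact method spends some of them on such stretches. The greedy score reacts only to partial sums, on which short stretches have little effect.

These results concern the estimation of the mean. They do not compare localization errors, so they are not a model of the gait experiment in [1]. The drift assumption also matters: for a fixed scalar step function in sub-Gaussian noise, exact segmentation has error $\mathcal O_{\mathbb P}(1/T)$ [5]. Finally, the constants are not optimized, and the logarithmic gap may be small at practical sample sizes.

## VI. Conclusion

Under Assumptions 1–3, suitably stopped greedy kernel segmentation converges strictly faster than exact segmentation with any number of change-points. The gain is at least a power of $\ln T$, and is a power of $T$ under polynomial tails. Removing the normalization from `gkCPD` gains a further factor $(\ln T)^{1/3}$ at no computational cost.

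## Appendix A: Proof of Theorem 1

For a segmentation $\mathcal T$, write $P=P_{\mathcal T}$ and
$$\Psi=\Psi(\mathcal T):=\sum_{\text{segments }(a,b]}\frac{(w_a+w_b)^2}{b-a}.$$

**Lemma 1:** For all $e,g\in\mathcal H^T$ and $\eta\ge0$:

1. $|\langle e,g\rangle|\le D_\eta(e)\|g\|+\eta J(g)$;
2. $J(Pg)\le J(g)$;
3. $J(Pg)\le\sqrt\Psi\,\|Pg\|$;
4. $\|Pe\|\le D_\eta(e)+\eta\sqrt\Psi$;
5. $|\mathcal T|^2\le L\Psi$.

*Proof:* Let $z$ be the point of $\mathcal C_\eta$ nearest to $e$. Since $S_z(T)=0$, summation by parts gives $|\langle z,g\rangle|\le\eta J(g)$. Also,
$$\|Pz\|^2=\sum_{(a,b]}\frac{\|S_z(b)-S_z(a)\|^2}{b-a}\le\eta^2\Psi .$$
Writing $e=z+(e-z)$ proves 1) and 4).

For 2), write $g$ as a constant plus $\sum_s(g_{s+1}-g_s)\mathbb 1_{>s}$. If $s=\theta a+(1-\theta)b$ lies in the segment $(a,b]$, then
$$P\mathbb 1_{>s}=\theta\mathbb 1_{>a}+(1-\theta)\mathbb 1_{>b}.$$
The sequence $w$ is concave, so $\theta w_a+(1-\theta)w_b\le w_s$. The triangle inequality gives 2). This is a non-strict form of Tropp's exact recovery condition [16].

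For 3), let $\bar g_{a..b}$ be the mean of $g$ on $(a,b]$. Then $J(Pg)\le\sum(w_a+w_b)\|\bar g_{a..b}\|$, and the Cauchy–Schwarz inequality applies.

For 5), discard the segment that contains a fixed maximizer of $W$. By monotonicity of $W$ on each side, $(b-a)/(w_a+w_b)^2$ is at most $\sum_{a<s\le b}1/W_s$ for a segment on the left. It is at most $\sum_{a\le s<b}1/W_s$ for a segment on the right. These $|\mathcal T|$ quantities sum to at most $L$, and their reciprocals sum to at most $\Psi$. The Cauchy–Schwarz inequality gives 5). ∎

The next lemma uses the fact that each selected point maximizes the score.

**Lemma 2:** If $\lambda_0,\dots,\lambda_{k-1}\ge\lambda>0$ and $\mathcal T=\widehat{\mathcal T}^{(k)}$, then
$$\lambda\Psi\le4J(Py).$$

*Proof:* For $k=0$ we have $\Psi=0$, so let $k\ge1$. Take $t\in\mathcal T$, with neighbors $a<t<b$ in $\mathcal T\cup\{0,T\}$. Write $a\prec t$ if $a$ was selected before $t$ or is an end of the signal, and likewise for $b$.

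Let $r$ be the residual from which $t$ was selected, and let $\mu\ge\lambda$ be its score. Put
$$d:=\frac{S_r(t)}{\|S_r(t)\|},\qquad\varphi(s):=\frac{\langle S_r(s),d\rangle}{\mu}.$$
Then $\varphi\le w$ everywhere and $\varphi(t)=w_t$.

When $t$ was selected, $(a,b)$ contained no change-point, so $y-r$ is constant on $(a,b]$. The jump $\delta_t:=\bar y_{a..t}-\bar y_{t..b}$ therefore satisfies
$$\|\delta_t\|\ge\langle\delta_t,d\rangle=\mu\left[\frac{\varphi(t)-\varphi(a)}{t-a}+\frac{\varphi(t)-\varphi(b)}{b-t}\right].$$

If $a\prec t$, then $\varphi(a)=0$. Otherwise, $w_t\varphi(a)\le w_tw_a\le(W_t+W_a)/2$. In both cases,
$$w_t\big(\varphi(t)-\varphi(a)\big)\ge\frac{W_t-W_a}2+\mathbb 1_{a\prec t}\frac{W_t+W_a}2 ,$$
and the same holds for $b$. Concavity of $W$ gives
$$\frac{W_t-W_a}{t-a}+\frac{W_t-W_b}{b-t}\ge0 .$$
It follows that
$$w_t\|\delta_t\|\ge\frac\lambda2\left[\mathbb 1_{a\prec t}\frac{W_a+W_t}{t-a}+\mathbb 1_{b\prec t}\frac{W_t+W_b}{b-t}\right].$$

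Now sum over $t\in\mathcal T$. Each segment is counted exactly once, at its more recent endpoint. The inequality $(w_a+w_b)^2\le2(W_a+W_b)$ finishes the proof. ∎

**Lemma 3:** Under the conditions of Lemma 2, let $y=u+\varepsilon$ be any decomposition, and set $D=D_{\lambda/8}(\varepsilon)$. Then
$$\lambda^2\Psi\le16\lambda J(u)+64D^2,\qquad\|P\varepsilon\|^2\le\tfrac12\lambda J(u)+4D^2 .$$

*Proof:* Let $X=\lambda\sqrt\Psi$. Lemma 1 gives $\|P\varepsilon\|\le D+X/8$. Lemmas 1 and 2 then give
$$\frac{X^2}4\le\lambda J(Pu)+\lambda J(P\varepsilon)\le\lambda J(u)+X\Big(D+\frac X8\Big).$$
Hence $X^2\le8\lambda J(u)+8XD\le8\lambda J(u)+X^2/2+32D^2$, which is the first claim. The second follows from $\|P\varepsilon\|^2\le2D^2+X^2/32$. ∎

*Proof of Theorem 1:* For any segmentation, put $v:=u-Pu$. By orthogonality,
$$T\operatorname{Err}(\mathcal T)=\|v\|^2+\|P\varepsilon\|^2. \tag{8}$$
By Lemma 1, $J(v)\le2J(u)$, and so, for all $\eta\ge0$,
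$$|\langle\varepsilon,v\rangle|\le D_\eta(\varepsilon)\|v\|+2\eta J(u). \tag{9}$$

Take $\mathcal T=\widehat{\mathcal T}^{(k(\lambda))}$, whose residual $r$ lies in $\mathcal C_\lambda$. The identity $\varepsilon-r=Py-u$ gives the lower bound in (5).

Next, $\langle r,u\rangle=\|v\|^2+\langle\varepsilon,v\rangle$. By Lemma 1, this yields
$$\|v\|^2\le\lambda J(u)+|\langle\varepsilon,v\rangle|. \tag{10}$$
With $\eta=\lambda/8$ in (9), we obtain $\|v\|^2\le\frac54\lambda J(u)+D\|v\|$. Hence $\|v\|^2\le\frac52\lambda J(u)+D^2$. Adding the bound on $\|P\varepsilon\|^2$ from Lemma 3 proves (5). Inequality (6) follows from Lemma 3 and part 5) of Lemma 1. ∎

We record one more consequence of (9). With $Z_\eta:=2D_\eta(\varepsilon)^2+4\eta J(u)$, it gives $2|\langle\varepsilon,v\rangle|\le\frac12\|v\|^2+Z_\eta$. Expanding $V$, we find that every segmentation satisfies
$$\tfrac12\|v\|^2-Z_\eta\le V(\mathcal T)-\|\varepsilon\|^2+\|P\varepsilon\|^2\le\tfrac32\|v\|^2+Z_\eta . \tag{11}$$

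## Appendix B: Distance From the Noise to the Tube

Define
$$n(\lambda):=\sum_{t=1}^{T-1}\min\Big\{1,\frac1{\lambda^2W_t}\Big\}.$$
This function is non-increasing and equals $T-1$ on $[0,1]$. It satisfies $n(\lambda/2)\le4n(\lambda)$ and $n(\lambda)\le L/\lambda^2$.

The next two lemmas are weighted, Hilbert-valued counterparts of the order $T/\lambda^2$ found for the Brownian taut string in [17]. Both use that $W_t/t$ is non-increasing and $W_t/(T-t)$ is non-decreasing, by concavity.

**Lemma 4:** Under Assumption 1, for all $\lambda\ge0$,
$$\mathbb ED_\lambda(\varepsilon)^2\le C_p\sigma^2\big[n(\lambda/\sigma)+\ln T\big].$$

*Proof:* By homogeneity, take $\sigma=1$. The case $\lambda=0$ is immediate, so let $\lambda>0$.

Form the binary tree with root $(0,T]$ in which each node $I=(a,b]$ of length at least two is divided at $m=\lfloor(a+b)/2\rfloor$. Let $B_I$ be $S_\varepsilon$ minus its chord on $[a,b]$, and let $M_I=\max_t\|B_I(t)\|$.

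A partial sum starting at $a$ uses at most one aligned block of each length $2^j\le|I|$. The largest norm of such a block sum has $L^p$ norm at most $(|I|/2^j)^{1/p}2^{j/2}$. Summing over $j$ gives
$$\mathbb EM_I^p\le C_p|I|^{p/2}. \tag{12}$$

Starting from the root, cut a node whenever $\|B_I(t)\|>\lambda w_t$ for some $t\in I$. Let $Q$ be the projection for the resulting segmentation. Then $\varepsilon-Q\varepsilon\in\mathcal C_\lambda$.

Cutting $I$ adds $\|B_I(m)\|^2\big(\frac1{m-a}+\frac1{b-m}\big)$ to the squared norm of the projection. Each child has length between $|I|/3$ and $2|I|/3$. Therefore
$$D_\lambda(\varepsilon)^2\le\|Q\varepsilon\|^2\le\frac{\|S_\varepsilon(T)\|^2}T+6\sum_{I\text{ cut}}\frac{M_I^2}{|I|}.$$
By (12), the first term and the nodes touching $0$ or $T$ contribute at most $C_p\ln T$ in expectation.

Consider any other node with $|I|\ge2$. Nodes of equal depth differ in length by at most one, so $a\ge|I|/2$ and $T-b\ge|I|/2$. Thus $W$ varies by a factor of at most three on $I$. If $I$ is cut, then $M_I^2>\ell_t/3$ for every $t\in I$, where $\ell_t:=\lambda^2W_t$. By (12),
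$$\mathbb E\Big[\frac{M_I^2}{|I|}\mathbb 1_{I\text{ cut}}\Big]\le\frac{C_p}{|I|}\sum_{t\in I}\min\Big\{1,\Big(\frac{|I|}{\ell_t}\Big)^{p/2-1}\Big\}.$$

For fixed $t$, the lengths of the nodes containing $t$ decrease geometrically. Since $p/2-2>0$, the terms indexed by $t$ sum over these nodes to at most $C_p\min\{1,1/\ell_t\}$. Summing over $t$ completes the proof. ∎

**Lemma 5:** Let the weight be standard or flat, and suppose that Assumptions 1 and 2 hold. Fix $u\in\mathcal H^T$. With probability at least $1-T^{-2}$, for all $\lambda\ge0$, all $k\ge0$ and all signals $g$ with at most $k$ jumps,
$$k+D_\lambda(u+\varepsilon-g)^2\ge c\,n(\lambda)-C\ln T .$$
The constants $c,C>0$ depend only on $\sigma,\nu,\rho$.

*Proof:* First fix $\lambda\ge1$, and put $A=256/(\rho\nu^2)$. The points $2^j$ and $T-2^j$, for $1\le 2^j\le T/2$, divide $(1,T-1]$ into $\mathcal O(\ln T)$ zones. On each closed zone, $W$ varies by a factor of at most three.

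In a zone where $W$ has maximum $W^*$, pack as many disjoint blocks of length $2\ell$ as possible, with $\ell=\lceil A\lambda^2W^*\rceil$. In total there are at least $n(\lambda)/(6A+2)-C\ln T$ blocks.

For a block $(a,a+2\ell]$, define
$$\Delta(z):=\langle2S_z(a+\ell)-S_z(a)-S_z(a+2\ell),h\rangle.$$
This contrast depends only on the samples in the block and vanishes on constants. For $z\in\mathcal C_\lambda$,
$$|\Delta(z)|\le4\lambda\sqrt{W^*}\le\nu\sqrt{\rho\ell}/4 .$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\xi=\Delta(u+\varepsilon)-\Delta(u+\varepsilon')$. Then $\mathbb E\xi^2\ge4\rho\nu^2\ell$ and $\mathbb E\xi^4\le(4\sigma)^4\ell^2$. By the Paley–Zygmund inequality, $\mathbb P(|\xi|\ge\nu\sqrt{\rho\ell})\ge c$.

Call the block *rough* if $|\Delta(u+\varepsilon)|\ge\nu\sqrt{\rho\ell}/2$. Each block is rough with probability at least $c/2$, independently of the others. By Chernoff's bound, with probability at least $1-T^{-5}$, there are at least $c\,n(\lambda)-C\ln T$ rough blocks.

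The signal $g$ is constant on all but at most $k$ blocks. Take $z\in\mathcal C_\lambda$ and a rough block on which $g$ is constant. Then $|\Delta(u+\varepsilon-g-z)|\ge\nu\sqrt{\rho\ell}/4$. By the Cauchy–Schwarz inequality, this block contributes at least $\rho\nu^2/32$ to $\|u+\varepsilon-g-z\|^2$. This proves the claim for the fixed $\lambda$.

Take a union bound over the powers of two in $[1,4T]$. Monotonicity of $D_\lambda$ and the properties of $n$ extend the claim to all $\lambda\le2T$. For larger $\lambda$ it is trivial, since $L\le2T^2$ gives $n(\lambda)\le1$. ∎

## Appendix C: Proof of Theorem 2

Theorem 1 and Lemma 4 give
$$T\,\mathbb E\operatorname{Err}(\widehat{\mathcal T}^{(k(\lambda))})\le3\lambda J(u)+C_p\Big(\frac{\sigma^4L}{\lambda^2}+\sigma^2\ln T\Big), \tag{13}$$
which proves (a).

For (b), we use Assouad's method [18]. Given disjoint intervals $I_1,\dots,I_m$ and $0<a\le1/2$, consider the signals
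$$u=\sum_{i=1}^m\pm\,a\sigma_0|I_i|^{-1/2}\mathbb 1_{I_i}.$$
If $\psi$ is the noise density, then
$$\int\Big(\sqrt{\psi(x+\delta)}-\sqrt{\psi(x-\delta)}\Big)^2dx\le\frac{\delta^2}{\sigma_0^2}.$$
Changing one sign thus moves the law of $y$ by at most $a$ in Hellinger distance, and hence in total variation.

Under uniform random signs, any guess of one sign is therefore wrong with probability at least $1/4$. If the mean of $\tilde u$ on $I_i$ has the wrong sign, the squared error on $I_i$ is at least $a^2\sigma_0^2$. So the average of $\mathbb E\|\tilde u-u\|^2$ is at least $ma^2\sigma_0^2/4$. It remains to choose the intervals.

For the flat weight, take $m=\lceil(R^2T/\sigma_0^2)^{1/3}\rceil$ intervals of length $\lfloor T/m\rfloor$. For large $T$,
$$J(u)\le2ma\sigma_0\sqrt{2m/T}\le CaR .$$

For the standard weight, put
$$\theta=\Big(\frac{\sigma_0^2\ln^2T}{R^2T}\Big)^{1/3},\qquad t_1=\lceil\sqrt T\rceil,\qquad t_{i+1}=t_i+\lceil\theta t_i\rceil .$$
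Take all intervals $(t_i,t_{i+1}]$ contained in $(0,T/2]$. For large $T$, their lengths lie in $[\theta t_i,2\theta t_i]$, so $m$ is within numerical factors of $\ln T/\theta$. Since $w_{t_i}+w_{t_{i+1}}\le3\sqrt{t_i/T}$,
$$J(u)\le\frac{3ma\sigma_0}{\sqrt{\theta T}}\le CaR .$$

In both cases, a small numerical $a$ ensures $J(u)\le R$, and $m\sigma_0^2\ge c(\sigma_0^4R^2L)^{1/3}$. ∎

## Appendix D: Proof of Theorem 3

Let $R>0$ be the total variation of $f$, so that $J(u)\le R$. Constants may now depend on $f$ and on the parameters in the assumptions.

**Lemma 6:** Under Assumption 3:

1. For every integer $K\ge1$, some $\mathcal T$ with $|\mathcal T|\le K$ satisfies $\|u-P_{\mathcal T}u\|^2\le TR^2/K^2$.
2. There are $\gamma\in(0,1/4)$ and $c>0$ with the following property. If $K\to\infty$ and $K=o(T)$, then, for large $T$, every $\mathcal T$ with at most $K$ points in $[\gamma T,(1-\gamma)T]$ satisfies $\|u-P_{\mathcal T}u\|^2\ge cT/K^2$.

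*Proof:* For 1), cut wherever $\lfloor\frac KR\sum_{s<t}\|u_{s+1}-u_s\|\rfloor$ changes. The variation inside each segment is then at most $R/K$.

For 2), let $F=\langle f,h'\rangle$, changing the sign of $h'$ if needed. By countable subadditivity, there are $\gamma,\delta,\zeta>0$ and a set $E\subset[2\gamma,1-2\gamma]$ of outer measure $m>0$ such that
$$\frac{F(x')-F(x)}{x'-x}\ge\delta\qquad\text{for }x\in E,\ 0<|x'-x|\le\zeta .$$

Divide the time axis into cells of length $\ell=\lfloor mT/(10K)\rfloor$. At least $10K$ cells meet the dilated set $TE$. Around each of them, form a window of five cells. For large $T$, these windows lie in $[\gamma T,(1-\gamma)T]$ and are shorter than $\zeta T$.

Each point belongs to at most five windows, so at least $5K$ windows contain no change-point. In such a window, each sample of $F$ in the last cell exceeds each sample in the first cell by at least $2\delta\ell/T$. Any constant fit on the window thus has squared error at least $2\delta^2\ell^3/T^2$. Accounting for overlaps, the total error is at least $2K\delta^2\ell^3/T^2\ge cT/K^2$. ∎

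*Proof of (a):* By (13) and Markov's inequality, the upper bound holds with probability at least $1-\alpha/4$.

For the lower bound, let $\eta=L^{1/3}$ and $\lambda=a\eta$, with $a\in(0,1)$ chosen below. Let $P$, $v$ and $\Psi$ refer to iteration $k(\lambda)$.

*Late iterations.* By Lemma 4, with probability at least $1-\alpha/4$, we have $Z_\eta\le C_\alpha\eta$. Then (10) gives
$$\|v\|^2\le2\lambda R+Z_\eta\le(2R+C_\alpha)\eta ,$$
where $C_\alpha$ does not depend on $a$.

For fixed $a$ and large $T$, we have $n(\lambda)\ge L/(5\lambda^2)$. This is immediate for the flat weight. For the standard weight, it follows by summing over $\sqrt T\le t\le T/2$, where $\lambda^2W_t\ge1$.

Apply Lemma 5 to the zero signal, with $g=0$. For large $T$, with probability at least $1-T^{-2}$, it gives $D_\lambda(\varepsilon)^2\ge c\eta/a^2$, with $c$ independent of $a$. Choose $a$ so that $c/a^2\ge2R+C_\alpha+1$. By (5) and (8),
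$$\|P\varepsilon\|^2\ge D_\lambda(\varepsilon)^2-\|v\|^2\ge\eta .$$
The segmentations are nested, so $T\operatorname{Err}(\widehat{\mathcal T}^{(k)})\ge\eta$ for all $k\ge k(\lambda)$.

*Early iterations.* By Lemmas 3 and 4, with probability at least $1-\alpha/4$, we have $\Psi\le C/\eta$, where $C$ may depend on $\alpha$ and $a$.

Suppose that $\widehat{\mathcal T}^{(k(\lambda))}$ has $N\ge1$ points in $[\gamma T,(1-\gamma)T]$. Since $W\ge\gamma/2$ there, the Cauchy–Schwarz inequality gives $\Psi\ge2\gamma(N-1)^2/T$. Hence $N\le C\sqrt{T/\eta}$, and Lemma 6 yields $\|v\|^2\ge c\eta$. By nesting and (8), $T\operatorname{Err}(\widehat{\mathcal T}^{(k)})\ge c\eta$ for all $k\le k(\lambda)$.

For large $T$, the exceptional probabilities sum to at most $\alpha$. ∎

*Proof of (b) and (c):* Use (11) with the flat weight and $Z:=Z_{T^{1/3}}$. Lemma 4 gives $\mathbb EZ\le CT^{1/3}$.

Let $\Gamma=\Gamma_T\to\infty$ with $\Gamma=o(T)$, and set $K=\lceil(3R^2T/\Gamma)^{1/3}\rceil$. Suppose that there are $K$ disjoint intervals $I$ with
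$$\frac1{|I|}\Big\|\sum_{t\in I}\varepsilon_t\Big\|^2\ge\Gamma . \tag{14}$$
Let $\mathcal T'$ consist of their endpoints in $(0,T)$ and of the set in part 1) of Lemma 6. Then
$$|\mathcal T'|\le3K,\qquad\|P_{\mathcal T'}\varepsilon\|^2\ge K\Gamma,\qquad\|u-P_{\mathcal T'}u\|^2\le TR^2/K^2 .$$

For $k\ge3K$, we have $V(\mathcal T_k^{\rm opt})\le V(\mathcal T')$, since refinement does not increase $V$. Applying (11) to both sets gives
$$\|P_{\mathcal T_k^{\rm opt}}\varepsilon\|^2\ge K\Gamma-\frac{3TR^2}{2K^2}-2Z\ge\frac{K\Gamma}2-2Z .$$
For $k<3K$, Lemma 6 gives $\|u-P_{\mathcal T_k^{\rm opt}}u\|^2\ge cT/K^2$. By (8),
$$T\min_k\operatorname{Err}(\mathcal T_k^{\rm opt})\ge c\,T^{1/3}\Gamma^{2/3}-2Z . \tag{15}$$
Since $\Gamma\to\infty$, the term $Z$ is negligible in probability. It remains to find intervals satisfying (14).

For (b), note that $\rho<1$ because the noise is centered. Divide the time axis into blocks of length $\ell=\lfloor\ln T/(2\ln(1/\rho))\rfloor$. Call a block *high* if $\langle\varepsilon_t,h\rangle\ge\nu$ throughout it.

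Blocks are high independently, each with probability at least $\rho^\ell\ge T^{-1/2}$. A high block satisfies (14) with $\Gamma=\nu^2\ell$. With probability tending to one, there are at least $c\sqrt T/\ln T\ge K$ high blocks. Inequality (15) proves (b).

For (c), use single samples and $\Gamma=c_1T^{4/(3q-2)}$. The number of $t$ with $\|\varepsilon_t\|^2\ge\Gamma$ is a sum of independent indicators, with mean at least $c_0T\Gamma^{-q/2}$. The ratio of this lower bound to $K$ tends to a positive multiple of $c_1^{-(3q-2)/6}$, which exceeds two for small $c_1$. Since $K\to\infty$, there are $K$ such samples with probability tending to one. Inequality (15) proves (c). ∎

## Appendix E: Proof of Theorem 4

*Concentration.* For every convex 1-Lipschitz function $F$ on $\mathcal H^T$ and every $x>0$,
$$\mathbb P\big(F(\varepsilon)>\mathbb EF(\varepsilon)+x\big)\le e^{-x^2/(8M^2)}. \tag{16}$$
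In the Gaussian case, this follows from Gaussian concentration [19, Theorem 5.6] by finite-dimensional approximation.

In the bounded case, let $F_t$ be the infimum of $F$ when the $t$-th coordinate ranges over the ball of radius $M$. A subgradient of $F$ has norm at most one, so $\sum_t(F-F_t)^2\le4M^2$. By [19, Theorem 6.7], a bound $\sum_t(F-F_t)^2\le v_0$ implies the upper tail $e^{-x^2/(2v_0)}$, which is (16).

Applying (16) to $\|S_\varepsilon(b)-S_\varepsilon(a)\|/\sqrt{b-a}$, whose mean is at most $M$, gives Assumption 1 with $p=6$ and $\sigma=CM$.

*Proof of (a):* Apply (16) and Lemma 4 to $D_\eta$, for $\eta=0$ and for the powers of two in $[1,4T]$. By a union bound and monotonicity, with probability at least $1-T^{-2}$,
$$D_\eta(\varepsilon)^2\le C\big[n(\eta)+\ln T\big]\qquad\text{for all }\eta\ge0. \tag{17}$$
The fit at iteration $j$ has at most $j$ jumps, and $D_{\lambda_j}(r^{(j)})=0$. By Lemma 5, with probability at least $1-T^{-2}$,
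$$n(\lambda_j)\le C(j+\ln T)\qquad\text{for all }j\text{ on the path}. \tag{18}$$
We work on the intersection of these two events.

Fix $g\in\mathcal H^T$ and $\lambda>0$, and put
$$e:=y-g,\qquad G:=\|u-g\|^2+\lambda J(g)+L/\lambda^2+\ln T .$$
We apply Appendix A to the decomposition $y=g+e$. Write $P_k$ for the projection at iteration $k$, and let $v_k=g-P_kg$.

Since $D_\eta$ is 1-Lipschitz, (17) gives $D_\eta(e)^2\le C[n(\eta)+G]$ for all $\eta$. In particular, $D_{\lambda/8}(e)^2\le CG$.

For $k$ on the path, let $\mu=\min\{\lambda,\lambda_0,\dots,\lambda_{k-1}\}>0$. By (18),
$$n(\mu/8)\le64\,n(\mu)\le C(k+G).$$
Lemma 3, applied at level $\mu$, then yields
$$\|P_ke\|^2\le C_1(k+G), \tag{19}$$
where $C_1$ depends only on $M,\nu,\rho$. Set $\beta_0=\max\{1,2C_1\}$.

By Theorem 1, the iteration $k^*=k(\lambda)$ satisfies $\|v_{k^*}\|^2\le CG$ and $k^*\le CG$. For the present decomposition, we also have $Z_\lambda\le CG$. Write $\hat k=\hat k_\beta$, and compare the penalized criterion at $\hat k$ and $k^*$ using (11):
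$$\tfrac12\|v_{\hat k}\|^2-\|P_{\hat k}e\|^2+\beta\hat k\le\tfrac32\|v_{k^*}\|^2+\beta k^*+2Z_\lambda\le C\beta G .$$
By (19), $\beta\hat k\ge2\|P_{\hat k}e\|^2-2C_1G$. Therefore
$$\|P_{\hat k}y-g\|^2=\|v_{\hat k}\|^2+\|P_{\hat k}e\|^2\le C\beta G ,$$
and the triangle inequality gives $\|P_{\hat k}y-u\|^2\le C\beta G$.

The two events do not depend on $g$ or $\lambda$. Taking infima, and using $\inf_\lambda[\lambda J(g)+L/\lambda^2]\le2(J(g)^2L)^{1/3}$, proves (7). ∎

*Proof of (b):* Use the high blocks of Appendix D, now with the fixed length $\ell=\lceil4\beta/\nu^2\rceil$. Their number $N$ is at least $cT$ with probability tending to one.

Let $\mathcal T'$ consist of their endpoints in $(0,T)$ and of the set in part 1) of Lemma 6, with $K=\lceil T^{1/3}\rceil$. Any exact penalized minimizer $\mathcal T$ satisfies $V(\mathcal T)\le V(\mathcal T')+\beta(2N+K)$. With $Z$ as in Appendix D, (11) gives
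$$\|P_{\mathcal T}\varepsilon\|^2\ge4\beta N-\beta(2N+K)-\frac{3TR^2}{2K^2}-2Z=2\beta N-\mathcal O_{\mathbb P}(T^{1/3}).$$
The claim follows from (8). ∎
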